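# A Short Convergence Proof for Quantum Shadow Gradient Descent, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum shadow gradient descent (QSGD) updates all $p$ parameters of a variational circuit from one measured sample. Heidari et al. state a non-convex convergence bound for it with constant $2p^{3/2}3^k$, where $k$ is the locality, and constants of order $p^{5/2}$ for two competing methods. That theorem cannot be proved as printed, because it fails on a single qubit. We give a short, self-contained proof of the same inequality with constant $p^2(13/4)^k$ for QSGD, and with the improved constants $2p^2$ and $4p^2$ for the other two methods. The proof uses one trigonometric identity, one $4\times4$ matrix inequality, and Taylor's theorem. Explicit examples show that QSGD needs both the power $p^2$ and a base larger than $3$.

## 1. Introduction

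A quantum training sample is consumed when it is measured, so optimizers for variational quantum algorithms (VQAs) should be compared by the number of samples they use. Heidari, Naved, Honjani, Xie, Grama and Szpankowski [1] compare three: the parameter shift rule (PSR), a randomized coordinate method (RQSGD) [2], and QSGD, which reads every partial derivative from one classical shadow [3].

Their main theorem [1, Section 3.4] concerns a loss bounded by $l_{\max}$, trained for $T$ iterations on $n$ samples. It asserts that, for $\epsilon\in(0,1)$,

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla\mathcal L(a^{(t)})\|_2^2\Big]\le \epsilon+C\,\frac{l_{\max}^3}{n\epsilon}\big(\mathcal L(a^{(1)})-\mathcal L(a^*)\big). \tag{1}
$$

Here $a^*$ is a global minimizer and $C$ depends on the method.

The argument in [1] has two gaps. It inserts the Lipschitz constant $2\sqrt p\,l_{\max}$ of $\mathcal L$ into a theorem of [4] that requires the Lipschitz constant of $\nabla\mathcal L$. It also states a variance factor $3^k$ but derives $9^k$. We show that neither gap can be closed, and we prove a corrected theorem directly.

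### 1.1 Summary of the main contributions

Theorem 3 proves (1) with the constants in the third column. Theorem 4 gives the last column.

| Method | $C$ stated in [1] | $C$ proved here | Necessary at step size $\epsilon/(Cl_{\max}^3)$ |
|---|---|---|---|
| QSGD | $2p^{3/2}3^k$ | $p^2(13/4)^k$ | $C\ge 3p^2(9.1)^{(k-1)/2}$ for odd $k$ |
| RQSGD | $p^{5/2}$ | $2p^2$ | $C\ge2p^2$ |
| PSR | $4p^{5/2}$ | $4p^2$ | |

The three printed claims therefore stand as follows.

- **QSGD.** The printed constant is false in general. If $\nabla \mathcal L$ is $2\sqrt p\,l_{\max}$-Lipschitz, as the argument of [1] requires, we obtain $p^{3/2}(13/4)^k$. This implies the printed constant for $k\le8$. For large $k$ the printed constant is false even under that hypothesis.
- **RQSGD.** The printed constant holds exactly when $p\ge4$.
- **PSR.** The printed constant holds for every $p$, under a limit on the number of shots. This limit is missing from [1] and is necessary up to a factor of $4$.

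The proof of Theorem 3 is in Appendices A–C. It needs no commutator calculation or inverse measurement channel, and it imports no theorem on shadows or stochastic gradient descent.

## 2. Preliminaries and Model

**Notation:** We write $\sigma^0,\dots,\sigma^3$ for $I,X,Y,Z$, and $\sigma^s=\bigotimes_i\sigma^{s_i}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The positive semidefinite order is $\preceq$, and $e_j$ is the $j$th coordinate vector.

### 2.1 Variational Quantum Algorithms

Listed gate by gate, the ansatz of [1] is

$$U(a)=e^{ia_pP_p}V_p\cdots e^{ia_1P_1}V_1,\qquad a\in\mathbb R^p,$$

with Pauli strings $P_j$ and fixed unitaries $V_j$. The labeled samples $(|\phi\rangle,y)$ are i.i.d. A measurement $\{M_{\hat y}\}$ after the ansatz gives a prediction $\hat y$, at a cost $\ell(y,\hat y)\in[0,l_{\max}]$. The expected loss is

$$\mathcal L(a)=\mathbb E\langle\phi|O_y(a)|\phi\rangle,\qquad O_y(a)=\sum_{\hat y}\ell(y,\hat y)\,U(a)^\dagger M_{\hat y}U(a).$$

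Note that $0\preceq O_y(a)\preceq l_{\max}I$. We put $\beta=\sup_a\|\nabla^2\mathcal L(a)\|/l_{\max}$.

**Locality.** The model is *$k$-local* if each operator $\partial_jO_y(a)$ acts on at most $k$ qubits, which may depend on $j$, $y$ and $a$. This is the property used in [1] when its bound for $k$-local observables is applied to the derivatives.

### 2.2 Gradient-based optimizers

Each method iterates $a^{(t+1)}=a^{(t)}-\eta g$, where $g$ is computed at $a=a^{(t)}$ from fresh samples. We condition on $a^{(1)}$ if it is random. Let $\ell_j^{\pm}$ denote the cost observed when one sample is run with parameters $a\pm\frac\pi4e_j$.

**RQSGD.** Choose an index $j$ and a sign $\tau$ uniformly, and set $g=2p\,\tau\,\ell_j^\tau e_j$. This is the estimator of [1, Figure 1], where the ancilla acts as a fair coin, with the factor $p$ of [1, Appendix D].

**PSR.** Independently for each $j$, let $g_j$ be the average of $m$ independent differences $\ell_j^+-\ell_j^-$. Following [1], we take $T=n/(mp)$, assumed to be an integer. A variable in $[0,l_{\max}]$ has variance at most $l_{\max}^2/4$, so

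$$\operatorname{Var}(g_j)\le l_{\max}^2/m. \tag{2}$$

This bound, and hence our theorem, also holds if a total of $m$ samples is split evenly between the two shifts.

## 3. Main Results

Section 3.1 bounds the derivatives of the loss, and Section 3.2 bounds the noise of a shadow. Sections 3.3 and 3.4 define QSGD and state the convergence theorem.

### 3.1 Gradient of the loss

All we need about the circuit follows from the fact that the loss is a sinusoid in each parameter.

**Lemma 1.** *Let $l_{\max}=1$. For all $a$, $y$, $i$ and $j$:*

1. $\partial_jO_y(a)=O_y(a+\frac\pi4e_j)-O_y(a-\frac\pi4e_j)$.
2. $\|\partial_jO_y(a)\|\le1$, $\ |\partial_i\partial_j\mathcal L(a)|\le2$, *and* $\beta\le2p$.
3. *With $c_j=\frac12\mathbb E[\ell_j^++\ell_j^-]$, we have $|\partial_j^2\mathcal L(a+xe_j)|\le4(1-c_j)$ for all real $x$.*

The proof is in Appendix A. By part 1, the RQSGD and PSR estimators are unbiased.

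### 3.2 Gradient Estimation

**Classical shadows.** On each qubit $i$, independently choose $b_i\in\{1,2,3\}$ uniformly and measure $\sigma^{b_i}$, obtaining $z_i=\pm1$. The shadow is

$$\hat\rho=\bigotimes_i\tfrac12\big(I+3z_i\sigma^{b_i}\big).$$

**Theorem 2.** *Let $G$ be a Hermitian operator acting on at most $k$ qubits, and let $\hat\rho$ be a shadow of $|\phi\rangle$. Then*

$$\mathbb E\operatorname{tr}(G\hat\rho)=\langle\phi|G|\phi\rangle,\qquad \mathbb E\big[(\operatorname{tr}G\hat\rho)^2\big]\le(13/4)^k\|G\|^2 .$$

The proof is in Appendix B. The result extends to mixed states by averaging.

### 3.3 Quantum shadow gradient descent (QSGD)

An iteration of QSGD takes one sample $(|\phi\rangle,y)$, forms its shadow, and sets

$$g_j=\operatorname{tr}\big(\partial_jO_y(a)\,\hat\rho\big),\qquad j=1,\dots,p.$$

For a $k$-local model with $l_{\max}=1$, apply Theorem 2 and Lemma 1 conditionally on the sample and then average. This gives

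$$\mathbb Eg=\nabla\mathcal L(a),\qquad \mathbb E\|g\|^2\le p\,(13/4)^k. \tag{3}$$

### 3.4 Convergence analysis

**Theorem 3.** *Let $\epsilon>0$ and $C>0$. Inequality (1) holds, with no convexity assumption, in each of the following cases.*

1. ***QSGD** on a $k$-local model, with $T=n$, $\eta=\epsilon/(Cl_{\max}^3)$ and $C\ge\frac\beta2\,p\,(13/4)^k$. In particular, $C=p^2(13/4)^k$ always suffices.*
2. ***RQSGD**, with $T=n$, $\eta=\epsilon/(Cl_{\max}^3)$ and $C\ge2p^2$.*
3. ***PSR**, with $T=n/(mp)$, $\eta=2mp\,\epsilon/(Cl_{\max}^3)$ and $C\ge4p^2$, provided that $m\epsilon\le Cl_{\max}^2/(4p^2)$.*

The proof is in Appendix C.

For $l_{\max}=1$, the first two step sizes equal the value $\epsilon/C$ printed in [1]. The factors $l_{\max}^{-3}$ and $mp$ are absent from the statement in [1], but both occur in the step size chosen in its proof.

If $\beta\le2\sqrt p$, part 1 allows $C=p^{3/2}(13/4)^k$. Since $(13/12)^8<2$, it then allows the printed value $2p^{3/2}3^k$ for all $k\le8$.

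## 4. Examples

One family of instances shows that the corrections are needed. Theorem 3 does not depend on this section.

**Ansatz and loss.** Let

$$W_0=\tfrac1{10}\big(I+9\,Z\otimes Z+3i\,X\otimes X+3i\,Y\otimes Y\big).$$

This operator fixes $|00\rangle$ and $|11\rangle$. On the span of $|01\rangle$ and $|10\rangle$ it acts as $\frac15\begin{pmatrix}-4&3i\\3i&-4\end{pmatrix}$, so it is unitary. For $r\ge0$, take $k=2r+1$ qubits and set

$$W=W_0^{\otimes r},\qquad R=|0\rangle\langle1|\otimes W+|1\rangle\langle0|\otimes W^\dagger .$$

Then $R$ is Hermitian and $R^2=I$. Idle qubits may be added freely.

Every sample is $|+\rangle|0\rangle^{\otimes 2r}$, with label $+1$. The ansatz consists of $p$ gates $e^{ia_jZ}$ on the first qubit. The prediction is the outcome of measuring $R$, and the cost is the 0–1 loss, so $l_{\max}=1$. With $\theta=\sum_ja_j$,

$$\mathcal L=\sin^2\theta,\qquad\|\nabla\mathcal L\|^2=p\sin^22\theta,\qquad\beta=2p.$$

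**Theorem 4.** *On this instance, fix any initial point and suppose that (1) holds with $\eta=\epsilon/C$ for all $n$ and all $\epsilon\in(0,1)$. Then $C\ge3p^2(91/10)^r$ for QSGD, and $C\ge2p^2$ for RQSGD.*

*Moreover, let $r=0$, start at $\theta=\pi/4$, and run QSGD with any $0<\eta\le1/(72p)$. Then, for every $n$, the left side of (1) is at least*

$$\max\{\eta p^2,\ p/(10\sqrt n)\}.$$

The proof is in Appendix D.

**Example 1 (the power of $p$).** Take $r=0$, so that the whole problem lives on one qubit, and start at $\theta=\pi/4$. Let $p=100$ and $\epsilon=1/2$. The printed values are $C=6000$ and $\eta=1/12000$. The left side of (1) is at least $5/6$, while the right side is $1/2+6000/n$. Thus the printed theorem fails for every $n>18000$.

No other step size $\eta\le1/(72p)$ restores the order $p^{3/2}$, even if it depends on $n$. Taking $n>C$ and $\epsilon=\sqrt{C/n}$ in (1) forces $C\ge p^2/225$.

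**Example 2 (the base $3$).** Take $p=1$, so that $\beta=2\sqrt p$ does hold. The printed constant is $6\cdot9^r$. This is smaller than $3(91/10)^r$ for $r\ge90$.

The variance bound $3^k\|G\|^2$ of [1, Section 3.2] already fails at $k=3$. At $\theta=0$, the observable in Appendix D has norm $1$ and shadow variance $27.3$. The gates in this family act on one qubit for every $r$, so locality of the gates alone cannot bound $C$.

**Example 3 (the number of shots).** Run PSR from $\theta=\pi/4$ with $n=mp$, so that $T=1$. Whatever the step size, the left side of (1) is $p$ and the right side is $\epsilon+C/(2mp\epsilon)$. Hence (1) fails when $\epsilon\le1/2$ and $m\epsilon>C/p^2$.

## 5. Related results

The algorithms and the form of (1) come from [1, 2]. Summing a one-step Taylor bound is the standard analysis of non-convex stochastic gradient descent [4, 5]. The shift rule is from [6, 7], and the sinusoidal form of the loss is used in [8]. Convergence and smoothness for VQAs are studied in [9, 10], and [10] records a smoothness bound linear in $p$. The use of curvature along single coordinates is familiar from coordinate descent [11], including for quantum circuits [12].

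Huang, Kueng and Preskill [3] bound the shadow second moment by $3^k$ for a Pauli string and by $4^k\|G\|^2$ in general. The expansion over pairs of Pauli strings in Appendix B appears in [3, 13]. Senge [14] reports the sharp Hilbert–Schmidt bound $(1+1/\sqrt2)^k\operatorname{tr}G^2$ on $k$ qubits, which gives $(2+\sqrt2)^k\|G\|^2$. West et al. [15] bound fermionic shadows through positive maps applied to the squared observable, an idea related to our use of partial traces. To our knowledge, the base $13/4$ and the counterexamples above are new.

## Conclusion

Inequality (1) has a short direct proof for all three optimizers, with $C=O(p^2)$ at fixed locality. QSGD cannot do better than this order, so locality alone does not give the worst-case advantage claimed in [1]. Its guarantee is the smallest of the three when $\beta(13/4)^k<4p$. We leave open the best exponential base in $k$, which lies between $\sqrt{9.1}$ and $13/4$.

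## Appendix A. Proof of Lemma 1

Since $e^{ixP_j}=I\cos x+iP_j\sin x$, there are operators $A_0,A_1,A_2$, independent of $x$, such that

$$O_y(a+xe_j)=A_0+A_1\cos2x+A_2\sin2x.$$

Both sides of part 1 equal $2A_2$.

As $0\preceq O_y\preceq I$, part 1 gives $\|\partial_jO_y\|\le1$. Differentiating part 1 in $a_i$ then gives $\|\partial_i\partial_jO_y\|\le2$. So the Hessian of $\mathcal L$ has entries of size at most $2$, and hence norm at most $2p$.

Finally, $x\mapsto\mathcal L(a+xe_j)$ is a sinusoid of angular frequency $2$ and mean $c_j$. It never exceeds $1$, so its amplitude is at most $1-c_j$. Part 3 follows. ∎

## Appendix B. Proof of Theorem 2

Expand $G=\sum_{s\in\{0,1,2,3\}^k}\alpha_s\sigma^s$ with real coefficients. For one qubit, put $w(b,0)=1$ and $w(b,s)=3\cdot\mathbf 1[b=s]$ for $s\ne0$. For strings, put $w(b,s)=\prod_iw(b_i,s_i)$. Then

$$\operatorname{tr}(\sigma^s\hat\rho)=w(b,s)\prod_{i:\,s_i\ne0}z_i.$$

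Thus, given $b$, the number $\operatorname{tr}(G\hat\rho)$ is the outcome of measuring the observable $G_b=\sum_sw(b,s)\alpha_s\sigma^s$, which is diagonal in the chosen basis. Since $\mathbb E_bw(b,s)=1$, we have $\mathbb E_bG_b=G$. This proves unbiasedness.

Set $\psi_s=\alpha_s\sigma^s|\phi\rangle$. The second moment is

$$\mathbb E_b\|G_b|\phi\rangle\|^2=\sum_{s,s'}K^{\otimes k}(s,s')\langle\psi_s,\psi_{s'}\rangle,\qquad K=\begin{pmatrix}1&1&1&1\\1&3&0&0\\1&0&3&0\\1&0&0&3\end{pmatrix},$$

where $K(s,s')=\mathbb E_b[w(b,s)w(b,s')]$ for one qubit. In particular $K\succeq0$. With $J$ the all-ones matrix,

$$3I+\tfrac14J-K=\tfrac14(3,-1,-1,-1)^{\mathsf T}(3,-1,-1,-1)\succeq0.$$

Hence $K^{\otimes k}\preceq(3I+\frac14J)^{\otimes k}$. Expand the latter power according to the set $S$ of positions at which $3I$ is chosen. Since the Gram matrix of the $\psi_s$ is positive semidefinite, the second moment is at most

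$$\sum_{S\subseteq\{1,\dots,k\}}3^{|S|}\big(\tfrac14\big)^{k-|S|}\sum_{u\in\{0,1,2,3\}^S}\Big\|\sum_{s:\,s|_S=u}\psi_s\Big\|^2 .$$

Fix $S$ and write $G=\sum_u\sigma^u\otimes H_u$, with each $H_u$ Hermitian and acting outside $S$. The sum over $u$ above equals $\langle\phi|I\otimes\sum_uH_u^2|\phi\rangle$. Orthogonality of the Pauli strings gives

$$\sum_uH_u^2=2^{-|S|}\operatorname{tr}_S(G^2)\preceq\|G\|^2I .$$

By the binomial theorem, the second moment is at most $(3+\frac14)^k\|G\|^2$. ∎

## Appendix C. Proof of Convergence Analysis

We prove Theorem 3. Replacing $(\ell,\epsilon,\eta)$ by $(\ell/l_{\max},\ \epsilon/l_{\max}^2,\ \eta l_{\max})$ preserves the iterates and the hypotheses, and divides both sides of (1) by $l_{\max}^2$. So assume $l_{\max}=1$.

Put $\gamma=n\epsilon/(CT)$. It suffices to show that, at every point $a$,

$$\mathbb E\,\mathcal L(a-\eta g)\le\mathcal L(a)-\gamma\|\nabla\mathcal L(a)\|^2+\gamma\epsilon. \tag{4}$$

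Indeed, take expectations of (4) along the iterates and sum over $t\le T$. Using $\mathcal L(a^{(T+1)})\ge\mathcal L(a^*)$ and dividing by $\gamma T=n\epsilon/C$ gives (1).

• **QSGD:** Here $\gamma=\eta=\epsilon/C$. Taylor's theorem and (3) give

$$\mathbb E\,\mathcal L(a-\eta g)\le\mathcal L(a)-\eta\|\nabla\mathcal L(a)\|^2+\tfrac\beta2\eta^2p\,(13/4)^k .$$

The last term is at most $C\eta^2=\gamma\epsilon$.

• **RQSGD:** Again $\gamma=\eta$, and the linear Taylor term has mean $-\eta\|\nabla\mathcal L(a)\|^2$. Given $j$, the step is along $e_j$, and $\mathbb E[g_j^2\mid j]\le4p^2c_j$ because $\ell^2\le\ell$. By Lemma 1(3), the conditional mean of the Taylor remainder is at most

$$2(1-c_j)\,\eta^2\cdot4p^2c_j\le2p^2\eta^2\le\gamma\epsilon .$$

• **PSR:** Here $\gamma=\eta/2$, and the condition on $m$ says that $\eta\le1/(2p)$. Since $\beta\le2p$, the noiseless step satisfies

$$\mathcal L(a-\eta\nabla\mathcal L(a))\le\mathcal L(a)-\tfrac\eta2\|\nabla\mathcal L(a)\|^2.$$

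Now add the errors $-\eta(g_j-\partial_j\mathcal L(a))e_j$ one at a time. Each has mean zero and is independent of the earlier ones, so its linear Taylor term has mean zero. By $|\partial_j^2\mathcal L|\le2$ and (2), each raises the expected loss by at most $\eta^2/m$. The total increase is at most

$$p\eta^2/m=\gamma\cdot4p^2\epsilon/C\le\gamma\epsilon .$$

This proves (4) in all three cases. ∎

## Appendix D. Proof of Theorem 4

**The noise.** Put $h=\eta p$. Both methods move $\theta$ to $\theta-h\xi$, where $\xi=\frac1p\sum_jg_j$. By unbiasedness, $\mathbb E[\xi\mid\theta]=\sin2\theta$. We compute $v=\mathbb E[\xi^2\mid\theta]$.

For RQSGD, $\xi=2\tau\ell_j^\tau$ with a 0–1 loss, and $c_j=1/2$. Hence $v=2$.

For QSGD, all $p$ derivative observables equal

$$G=ie^{-2i\theta}|0\rangle\langle1|\otimes W-ie^{2i\theta}|1\rangle\langle0|\otimes W^\dagger,$$

which has norm $1$. Let $\hat\rho'$ be the shadow of the last $2r$ qubits, and put $\zeta=ie^{-2i\theta}\operatorname{tr}(W\hat\rho')$. According as the first qubit is measured in $X$, $Y$ or $Z$, the value $\xi=\operatorname{tr}(G\hat\rho)$ is $\pm3\operatorname{Re}\zeta$, $\pm3\operatorname{Im}\zeta$ or $0$. That choice is independent of $\zeta$, so $v=3\,\mathbb E|\zeta|^2$.

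The trace $\operatorname{tr}(W\hat\rho')$ is a product of $r$ independent factors, one for each pair in the state $|00\rangle$. A factor equals $82/10$ in the basis $ZZ$, $(1\pm27i)/10$ in the bases $XX$ and $YY$, and $1/10$ in the other six bases. Its mean squared modulus is

$$\frac{82^2+2\cdot730+6}{900}=\frac{91}{10}.$$

Therefore $v=3(91/10)^r$. For both methods, $|\xi|\le B$ for a constant $B$ depending only on $r$. When $r=0$ we may take $B=3$.

**The dynamics.** The function $F(\theta)=\sin^22\theta$ satisfies

$$F'(\theta)\sin2\theta\le4F(\theta),\qquad F''=8(1-2F),\qquad|F'''|\le32 .$$

Let $f_t=\mathbb EF(\theta^{(t)})$. Taylor's theorem gives

$$f_{t+1}\ge(1-\lambda)f_t+\lambda f_*,\qquad \lambda=4h+8h^2B^2,\qquad f_*=\frac{4h^2v-6h^3B^3}{\lambda}. \tag{5}$$

For small $h$ we have $0<\lambda<1$, so $\liminf_tf_t\ge f_*=hv(1-O(h))$ from any initial point. The left side of (1) is $\frac pn\sum_{t\le n}f_t$. Letting $n\to\infty$ in (1), with $h=p\epsilon/C$, yields

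$$\frac{p^2v\,\epsilon}{C}\,(1-O(\epsilon))\le\epsilon .$$

Letting $\epsilon\to0$ gives $C\ge p^2v$, which is the first assertion.

For the second assertion, we have $v=B=3$, $f_1=1$ and $h\le1/72$. Then $\lambda\le5h$ and $f_*\ge h$. Induction in (5) gives

$$f_t\ge\max\{h,\ (1-5h)^{t-1}\}.$$

The bound $f_t\ge h$ shows that the left side of (1) is at least $ph=\eta p^2$. This is at least $p/(10\sqrt n)$ if $h\ge1/(10\sqrt n)$. Otherwise, the first $\lceil\sqrt n\rceil$ values of $f_t$ are at least $1-5h\sqrt n\ge1/2$, so the left side is at least $p/(2\sqrt n)$. ∎
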